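# A Formula for the Hardness of Unsupervised Domain Adaptation: Optimal Risks and the Lewis Information Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper computes the hardness of unsupervised domain adaptation (UDA) in the average-case formulation of Dong, Liu and Mao. For regular likelihoods, the cost of covariate shift is governed by the Fisher information, but deterministic labels have no Fisher information. We show that its role is taken by a matrix which solves a fixed-point equation of Lewis type and can be estimated from unlabeled data.

For Gaussian priors on the decision boundary, we obtain a formula for both the optimal risk and the posterior target label uncertainty. It holds at every sample size and in every dimension, and it allows label noise and a target distribution coupled with the classifier. One input coordinate must have a regular density; the others are arbitrary in both domains. The formula also gives the large-sample hardness of every smooth, identifiable parametric class. It is exact up to a factor $O(\sqrt{\log d})$ in dimension $d$, and both ends of this range are attained. The lower bound rests on a Cramér–Rao inequality for hard constraints.

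## 1 Introduction

In UDA, a learner receives labeled data from a source distribution $p$ and unlabeled data from a target distribution $q$, and is judged on $q$. The basic question is how small the target risk can be made for a given source and target.

Most theoretical answers use a discrepancy between $p$ and $q$. Examples are the $\mathcal H\Delta\mathcal H$ divergence (Ben-David et al., 2010), the transfer exponent and the moduli of transfer (Hanneke & Kpotufe, 2019; 2024). The resulting bounds are often optimal over all problems with a given discrepancy. For an individual problem they can be far from the truth.

Dong, Liu & Mao (2025) therefore place a prior $\pi$ on the triple of source, target and classifier. They define hardness as the optimal average risk and bound it from below by the Posterior Target Label Uncertainty (PTLU). Both quantities are defined through the posterior. They are evaluated there for linear classifiers in one or two dimensions, with infinite samples. This leaves open how hardness depends on $p$, $q$ and the sample sizes.

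Two neighbouring cases are understood.

- For smooth likelihoods, the optimal excess risk from $m$ labels is essentially $\mathrm{tr}(I_qI_p^{-1})/m$, where $I_p$ and $I_q$ are Fisher information matrices. This requires $m$ to exceed a polynomial in the dimension $d$ (Shimodaira, 2000; Ge et al., 2024).
- For deterministic labels without shift, learning curves follow a $d/m$ law (Amari, 1993; Haussler, Kearns & Schapire, 1994).

To our knowledge, no corresponding formula was known for deterministic labels under shift. In this paper we find one. In its simplest form it reads
$$
\Lambda=I+m\int\frac{xx^\top}{\sqrt{x^\top\Lambda^{-1}x}}\,\mu_p(dx),\qquad \text{hardness}\approx\int\sqrt{x^\top\Lambda^{-1}x}\;\mu_q(dx).
$$
Here $\mu_p$ and $\mu_q$ describe the source and target features near the decision boundary. Without the term $I$, the first equation defines the $\ell_1$ position of Lewis (1978), used for row sampling by Cohen & Peng (2015). We call $\Lambda$ the *Lewis information matrix*.

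Our contributions are the following.

- We prove the formula for Gaussian UDA classes at all sample sizes, with dimension-free constants and a gap of at most $\sqrt{\log(e\min\{m,d\})}$ (Theorem 1). It accounts for unlabeled data, and it turns into the Fisher information as label noise grows.
- We prove a Cramér–Rao inequality for posteriors supported on polyhedra, with no assumption on the data (Theorem 2).
- We show that the formula governs all smooth, identifiable parametric classes as $m\to\infty$, and is attained without knowledge of $\pi$ (Theorem 3).
- We show that the logarithmic gap is exact. The same example gives two sources whose pairwise disagreements match within a factor of 2, while their hardness differs by order $\sqrt{d/\log d}$.

All proofs and computations are in the Appendix.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. For a positive definite $A$, let $\sigma_A(x):=\sqrt{x^\top A^{-1}x}$. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa$ depend only on $\kappa$.

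**Model of Nature.** Following Dong et al., a *UDA class* is a distribution $\pi$ on triples $(p,q,f)$. Nature draws a triple and reveals a sample $s_{m,n}$ of $m\ge1$ labeled source inputs and $n\ge1$ unlabeled target inputs. We study two families of classes.

*Gaussian classes.* Let $W\sim N(0,I_d)$. An input consists of a unit vector $x\in\mathbb R^d$, a number $z$ and an auxiliary vector $t\in\mathbb R^d$. The classifier is
$$f_W(x,z,t)=\mathbf 1\{z\le\langle W,x\rangle\}.$$
The class has three further ingredients.

- The pair $(x,z)$ has a fixed law in each domain. We denote these laws again by $p$ and $q$.
- In the source, $t=0$. In the target, $t\sim N(J^{1/2}W,I_d)$ independently of $(x,z)$, where $J\succeq0$. Thus $J$ couples the target with the classifier, and $J=0$ means no coupling.
- A source label is $y=\mathbf 1\{z+\zeta\le\langle W,x\rangle\}$. Given $(x,z,W)$, the hidden noise $\zeta$ is $N(0,\omega(x)^2)$, with $0\le\omega\le1/2$. The case $\omega=0$ gives the deterministic labels of Dong et al.

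Since $x$ can be any normalized feature vector, this is the boundary fragment model (Korostelev & Tsybakov, 1993) with a Gaussian process prior of any finite rank.

For $r\in\{p,q\}$, put $b_r(x):=\Pr_r(|z|\le1\mid x)$ and $\mu_r(dx):=b_r(x)\,r(dx)$. For $\kappa\ge1$, we call $r$ *$\kappa$-regular* if $z$ has a conditional density satisfying
$$\kappa^{-1}b_r(x)\,e^{-z^2/8}\le\lambda_r(z\mid x)\le\kappa\, b_r(x).\tag{1}$$
For example, a centered Gaussian $z$ with variance at least 4 is 2-regular. Nothing is assumed about the law of $x$, so source and target may be mutually singular.

*Smooth classes.* Let $\Theta\subset\mathbb R^d$ be bounded, open and convex. Let $f_w(\xi)=\mathbf 1\{G(w,\xi)\ge0\}$ on an arbitrary input space, with noiseless labels. Nature draws $(p,q)$ from any law. It then draws $W$ from a continuous density on $\Theta$, which may depend on $(p,q)$. Write $d_r(w,w'):=r(f_w\ne f_{w'})$. We assume the following, for some fixed $K\ge1$.

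**(A1)** $G$ is $C^2$ in $w$, with gradient and Hessian bounded in norm by $K$.

**(A2)** For $r\in\{p,q\}$, $w\in\Theta$ and $h>0$, we have $r(|G(w,\cdot)|\le h)\le Kh$. There is also a finite *boundary measure* $r_w$ on $\mathbb R^d$ such that, for all continuous compactly supported $\phi$,
$$\lim_{h\to0}h^{-1}\,\mathbb E_{\xi\sim r}\,\phi\big(\nabla_wG(w,\xi),\,G(w,\xi)/h\big)=\iint\phi(a,s)\,r_w(da)\,ds.$$

**(A3)** $d_p(w,w')\ge|w-w'|/K$ for all $w,w'\in\Theta$.

Condition (A2) says that the inputs have a density across the decision boundary. For smooth densities, $r_w$ is given by the coarea formula. Condition (A3) is identifiability from the source.

**Model of Learner.** A learner knows $\pi$ and maps $s_{m,n}$ to a possibly random classifier.

**Performance Metrics.** The hardness $R^*_{m,n}$ is the smallest probability, over all learners, of disagreeing with $f$ on a fresh target input. We write $U_{m,n}$ for the expected PTLU. This is the binary entropy, in bits, of the label that a classifier drawn from the posterior given $s_{m,n}$ assigns to a target input, averaged over the instance, the sample and the input.

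## 3 Lewis Information, Optimal Risks, and Risk Lower Bounds

### 3.1 The Lewis Information Matrix

Let $B\succeq0$, and let $\mu$ be a finite measure on $\mathbb R^d$ with bounded support. Assume that $B$ is invertible or that the support of $\mu$ spans $\mathbb R^d$. For a fixed noise level $\omega\ge0$, define
$$T(A):=B+\int_{x\neq0}\frac{xx^\top}{\sigma_A(x)+\omega(x)}\,\mu(dx).\tag{2}$$

**Lemma 1.** *The map $T$ has a unique positive definite fixed point $\Lambda=\Lambda(B,\mu)$, and its iterates converge to $\Lambda$ geometrically. For every $a\ge1$:*

1. *$T(A)\preceq aA$ implies $\Lambda\preceq a^2A$, and $A\preceq aT(A)$ implies $A\preceq a^2\Lambda$.*
2. *$B'\preceq aB$ and $\mu'\le a\mu$ imply $\Lambda(B',\mu')\preceq a^2\Lambda(B,\mu)$.*

Equation (2) has a simple reading. Suppose the boundary at $x$ is known to within $\sigma$. A new label is informative with probability about $\sigma+\omega$, and it then measures the boundary with precision $(\sigma+\omega)^{-2}$. The fixed point makes $\sigma$ consistent with the information so collected.

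### 3.2 Optimal Risks of Gaussian Classes

For real $m>0$, define
$$\Lambda_{m,n}:=\Lambda(I+nJ,\;m\mu_p),\qquad\sigma_{m,n}:=\sigma_{\Lambda_{m,n}},\qquad\Gamma(m,n):=\int\sigma_{m,n}\,d\mu_q .$$

**Theorem 1.** *Consider a Gaussian class with $\kappa$-regular $p$ and $q$, and let $\ell:=\sqrt{\log(e\min\{m,d\})}$. For all $m,n,d\ge1$,*
$$c_\kappa\,\frac{\Gamma(m,n)}{\ell}\;\le\;c_\kappa\,\Gamma(\ell m,n)\;\le\;R^*_{m,n}\;\le\;\tfrac12U_{m,n}\;\le\;C_\kappa\,\Gamma(m,n).$$

Thus one matrix determines the hardness for every regular target law of $(x,z)$. When $\omega$ dominates $\sigma_{m,n}$, the integral in (2) has the order of the Fisher information of the labels. When $\omega=0$, it is the Lewis integral.

The usual Cramér–Rao bound cannot prove the lower bound, because noiseless labels make the posterior density discontinuous. We use the following replacement.

**Theorem 2.** *Let $s_1,\dots,s_m$ be affine functions and $\mathcal P:=\{w:s_i(w)>0\text{ for all }i\}$. Let $W$ have density proportional to $e^{-V}$ on $\mathcal P$, with $V$ smooth and convex. Fix $\theta\neq0$ and a positive definite $L$, and put*
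$$H(w):=L+\sum_i\frac{\nabla s_i\nabla s_i^\top}{s_i(w)^2},\qquad v(w):=H(w)^{-1}\theta.$$
*Then*
$$\mathrm{Var}\langle W,\theta\rangle\ge\frac{(\mathbb E\,\theta^\top v)^2}{\mathbb E\big[v^\top\big(\nabla^2V+4(H-L)\big)v\big]}.$$
*In particular, a Gaussian with precision $L$ restricted to $\mathcal P$ satisfies $\mathrm{Cov}(W)\succeq\frac14\mathbb E\,H(W)^{-1}$.*

### 3.3 Optimal Risks of Smooth Classes

Take $\omega=0$ and define
$$\Lambda_w:=\Lambda(0,p_w),\qquad\Gamma_\pi:=\mathbb E_\pi\int\sigma_{\Lambda_W}\,dq_W .$$

**Theorem 3.** *For every smooth class and every sequence $n=n(m)$,*
$$\frac{c\,\Gamma_\pi}{\sqrt{\log(ed)}}\le\liminf_{m\to\infty}mR^*_{m,n}\le\limsup_{m\to\infty}mR^*_{m,n}\le C\,\Gamma_\pi .$$
*The upper bound is attained by drawing $w$ uniformly from the parameters consistent with the source sample. In every dimension, each bound is attained up to an absolute constant by some smooth class.*

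The constants do not depend on $K$ or $d$. Multiplying the fixed-point equation by $\Lambda_w^{-1}$ and taking the trace gives $\int\sigma_{\Lambda_w}dp_w=d$. Hence $\Gamma_\pi=d$ when there is no shift.

More generally, let $\|u\|_r:=\int|\langle a,u\rangle|\,r_w(da)$, the rate at which $d_r$ grows from $w$ in direction $u$. With $g\sim N(0,\Lambda_w^{-1})$,
$$\int\sigma_{\Lambda_w}\,dq_w=d\cdot\frac{\mathbb E\|g\|_q}{\mathbb E\|g\|_p}.$$
A worst-case analysis multiplies the source rate by $\sup_u\|u\|_q/\|u\|_p$. The average-case hardness replaces this supremum by a ratio of Gaussian averages, and the Lewis matrix specifies which Gaussian.

### 3.4 Examples and Comparison with Other Measures

**Example 1.** Let $d=k+1\ge2$, with basis $e_0,\dots,e_k$. Let $W$ be uniform on $(-\frac18,\frac18)^d$ and $G=\langle w,x\rangle-z$, where $z$ is uniform on $[-\frac12,\frac12]$ and independent of $x$. The target has $x=e_0$. We compare two sources.

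- Under $p^1$, $x$ is uniform on $\{e_i\pm e_0:1\le i\le k\}$.
- Under $p^2$, $x=-e_0$ with probability $\frac12$, and otherwise $x$ is uniform on $\{e_1,\dots,e_k\}$.

Every pair of classifiers satisfies $d_{p^2}\le d_{p^1}\le2d_{p^2}$. So $p^1$ separates any two classifiers at least as well as $p^2$ does. Nevertheless it is a much worse source.

| Measure | $p^1$ | $p^2$ |
|---|---|---|
| KL divergence | $\infty$ | $\infty$ |
| Wasserstein-1 distance | $(1+\sqrt5)/2$ | $(2+\sqrt2)/2$ |
| $\mathcal H\Delta\mathcal H$ divergence | $1/4$ | $1/8$ |
| Constant for transfer exponent 1 | $1$ | $2$ |
| $\mathrm{tr}\big(\mathbb E_qxx^\top(\mathbb E_pxx^\top)^{-1}\big)$ | $1$ | $2$ |
| $\Gamma_\pi$ | $\sqrt d$ | $2$ |
| Order of $mR^*_{m,n}$ as $m\to\infty$ | $\sqrt{d/\log d}$ | $1$ |

The two columns attain the two ends of Theorem 3.

**Example 2.** Take a Gaussian class with $d\ge m$, $\omega=0$, and $z\sim N(0,4)$ independent of $x$. The coordinates of $x$ have independent uniform signs. Their magnitudes are proportional to $j^{-\alpha-1/2}$ in the source and to $j^{-\beta-1/2}$ in the target, where $\alpha,\beta>0$ and $\beta\neq\alpha+\frac12$. Put $\gamma:=\min\{\beta,\alpha+\frac12\}/(\alpha+1)$. Up to constants depending on $\alpha$ and $\beta$,
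$$\Gamma(m,n)\asymp m^{-\gamma}\quad\text{if }J=0,\qquad\Gamma(m,n)\asymp m^{-\gamma}\,n^{-(1-\gamma)/2}\quad\text{if }J=I\text{ and }n\le m^2 .$$
Smoothness of the target stops helping at $\beta=\alpha+\frac12$. Under coupling, the two samples together can give a polynomially better rate than either gives alone.

### 3.5 Hardness from the Empirical Lewis Information

In a Gaussian class, suppose we also have $N$ unlabeled source inputs $(x_i,z_i)$. Let $(x_j',z_j')$ be the target inputs, and define
$$\hat\mu:=\frac1N\sum_i\mathbf 1\{|z_i|\le1\}\delta_{x_i},\qquad\hat\Lambda:=\Lambda(I+nJ,m\hat\mu),\qquad\hat\Gamma:=\frac1n\sum_j\mathbf 1\{|z'_j|\le1\}\,\sigma_{\hat\Lambda}(x_j').$$

**Theorem 4.** *Write $\Gamma=\Gamma(m,n)$. With probability at least $1-2de^{-N/(10m)}-2e^{-n\Gamma/8}$, we have $\Gamma/4\le\hat\Gamma\le4\Gamma$.*

## 4 Concluding Remarks

Dong et al. proposed using hardness to choose between source domains, and noted that $\pi$ is rarely known precisely. For Gaussian classes, Theorems 1 and 4 allow the comparison to be made before any label is collected. For smooth classes, Theorem 3 shows that the learner does not need $\pi$.

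Two questions remain open. First, our upper bounds need a density across the decision boundary and, for smooth classes, identifiability. They do not cover sources with finite support, or those examples of Dong et al. whose risk stays positive with infinite samples. Second, we do not know whether $\mathbb E H^{-1}$ in Theorem 2 captures the posterior covariance for regular sources with no logarithmic loss.

# Appendix

## A Summary of Notations

| Notation | Description |
|---|---|
| $\sigma_A(x)$ | $\sqrt{x^\top A^{-1}x}$ |
| $J$, $\omega$ | Coupling matrix and label noise level |
| $\mu_p,\mu_q$ | Source and target feature measures of a Gaussian class |
| $p_w,q_w$ | Boundary measures of a smooth class |
| $\Lambda(B,\mu)$ | Fixed point of (2) |
| $\Gamma(m,n)$, $\Gamma_\pi$ | Finite-sample and limiting hardness formulas |

## B Proof of Lemma 1

We use the contraction argument of Cohen & Peng. If $A\preceq rA'$ with $r\ge1$, then $\sigma_{A'}+\omega\le\sqrt r\,(\sigma_A+\omega)$, so $T(A)\preceq\sqrt r\,T(A')$. Thus $T$ is a $\frac12$-contraction for the Thompson metric $\log\min\{r:A\preceq rA',\ A'\preceq rA\}$. This metric is complete on positive definite matrices, so Banach's fixed-point theorem applies.

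Suppose $T(A)\preceq aA$, and let $r\ge1$ be minimal with $\Lambda\preceq rA$. Then $\Lambda=T(\Lambda)\preceq a\sqrt rA$, so $r\le a^2$. The other implication in part 1 is symmetric.

For part 2, the map $T'$ associated with $(B',\mu')$ satisfies $T'(\Lambda)\preceq a\Lambda$. Now apply part 1 to $T'$. ∎

## C Proof of the Upper Bounds in Theorem 1

**Proposition 1.** $\mathbb E\,\mathrm{Cov}(W\mid s_{m,n})\preceq64\kappa^2\Lambda_{m,n}^{-1}$.

*Proof.* Write $\mu,b,\lambda$ for the source quantities, and put $B:=I+nJ$ and $\eta:=1/(2\kappa)$. Let $\mathcal F_j$ be generated by the target sample and the first $j$ labeled source points. Let $e_j:=W-\mathbb E[W\mid\mathcal F_j]$. Define deterministic matrices by $D_0:=B$ and
$$\tau_j:=\sigma_{D_j}+\omega,\qquad M_j:=\eta\int\frac{xx^\top}{\tau_j(x)}\,\mu(dx),\qquad D_{j+1}:=D_j+M_j .$$

**1. We show by induction that $\mathbb E\,e_je_j^\top\preceq D_j^{-1}$.** Equality holds for $j=0$.

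Let $(x,z,y)$ be source point $j+1$, and put $S:=\langle W,x\rangle-\zeta$, so that $y=\mathbf 1\{z\le S\}$. Let $S'$ be a conditionally independent copy of $S$ given $(\mathcal F_j,x)$. Put $\rho:=\Pr(y=1\mid\mathcal F_j,x,z)$. Using the inverse-density weighting of Lewbel (2000), set
$$\Delta:=\frac{y-\rho}{\lambda(z\mid x)}.$$
Since $\int(\mathbf 1\{z\le S\}-\mathbf 1\{z\le S'\})\,dz=S-S'$,
$$\mathbb E[\Delta\mid W,\mathcal F_j,x]=\langle x,e_j\rangle .$$
Also, $2\rho(1-\rho)$ is the conditional probability that $z$ separates $S$ from $S'$. Hence, by (1),
$$\mathbb E[\Delta^2\mid x]=\frac12\,\mathbb E\left[\Big|\int_S^{S'}\frac{dz}{\lambda(z\mid x)}\Big|\;\middle|\;x\right]\le\frac{\kappa}{2b(x)}\,\mathbb E\big[|S-S'|\,e^{\max(S^2,S'^2)/8}\mid x\big].$$
The induction hypothesis gives $\mathbb E[(S-S')^2\mid x]\le2\tau_j(x)^2$. Given $x$, each of $S,S'$ is a centered Gaussian with variance at most $5/4$, so $\mathbb E[e^{S^2/4}\mid x]\le2$. Cauchy–Schwarz now gives
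$$\mathbb E[\Delta^2\mid x]\le\frac{2\kappa\,\tau_j(x)}{b(x)}.$$

Therefore $g:=\eta\,b(x)\Delta\,x/\tau_j(x)$ satisfies $\mathbb E[g\mid W,\mathcal F_j]=M_je_j$ and $\mathbb E\,gg^\top\preceq M_j$. The estimator $\mathbb E[W\mid\mathcal F_j]+D_{j+1}^{-1}g$ is $\mathcal F_{j+1}$-measurable, and its error is
$$D_{j+1}^{-1}\big(D_je_j-(g-M_je_j)\big).$$
The two terms are uncorrelated. So the second-moment matrix of this error is at most $D_{j+1}^{-1}(D_j+M_j)D_{j+1}^{-1}=D_{j+1}^{-1}$. The posterior mean does at least as well in every direction, which completes the induction.

**2. We compare $D_m$ with the fixed point.** Let $L:=\Lambda(B,\eta m\mu)$, and let $r\ge1$ be minimal with $L\preceq rB$. Since $xx^\top\preceq\sigma_B(x)^2B$ and $\sigma_B(x)\le1$, we have $xx^\top/\sigma_L(x)\preceq\sqrt rB$. Thus $r\le1+m\sqrt r$, and so $r\le4m^2$.

We claim that $D_j\succeq r_j^2L$ for $0\le j\le m$, where $r_j:=(j+1)/(4m)\le1$. The case $j=0$ follows from $r\le4m^2$. If the claim holds for all $i<j$, then $M_i\succeq r_i(L-B)/m$ for those $i$. Hence
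$$D_j\succeq B+\frac{j(j+1)}{8m^2}(L-B)\succeq r_j^2L .$$
So $D_m\succeq L/16$. Finally, $\Lambda_{m,n}\preceq4\kappa^2L$ by Lemma 1. ∎

Now fix a target pair $(x,z)$. Let $\bar S$ and $\varsigma^2$ be the posterior mean and variance of $\langle W,x\rangle$, and let $\rho$ be the posterior probability of label 1. By Chebyshev's inequality,
$$\min(\rho,1-\rho)\le\min\{\tfrac12,\ \varsigma^2/(z-\bar S)^2\}.$$
Hence the binary entropy $h$ satisfies $\int h(\rho)\,dz\le C\varsigma$. By (1) and Proposition 1, $U_{m,n}\le C\kappa^2\Gamma(m,n)$.

The learner that outputs the more probable label has risk $\mathbb E\min(\rho,1-\rho)\le U_{m,n}/2$. ∎

## D Proof of Theorem 2

We apply the Cramér–Rao argument along a vector field, as in Gill & Levit (1995). The bound (4) below is the strong self-concordance of the logarithmic barrier (Laddha, Lee & Vempala, 2020).

For a smooth vector field $u$ compactly supported in $\mathcal P$, put $\delta u:=\langle\nabla V,u\rangle-\mathrm{div}\,u$. Integration by parts gives $\mathbb E[\phi\,\delta u]=\mathbb E\langle\nabla\phi,u\rangle$ for smooth $\phi$. Since $\partial_j\delta u=(\nabla^2V\,u)_j+\delta(\partial_ju)$, applying this identity twice gives
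$$\mathbb E(\delta u)^2=\mathbb E\big[u^\top\nabla^2V\,u+\mathrm{tr}\big((Du)^2\big)\big].$$
Taking $\phi(w)=\langle w-\mathbb EW,\theta\rangle$ and using Cauchy–Schwarz,
$$(\mathbb E\,\theta^\top u)^2\le\mathrm{Var}\langle W,\theta\rangle\cdot\mathbb E\big[u^\top\nabla^2V\,u+\|H^{1/2}Du\,H^{-1/2}\|_F^2\big].\tag{3}$$
Here we used that $\mathrm{tr}(A^2)$ is invariant under conjugation and is at most $\|A\|_F^2$.

Put $a_i:=\nabla s_i/s_i$, $c_i:=\langle a_i,v\rangle$ and $P_{ij}:=a_i^\top H^{-1}a_j$. Differentiating $Hv=\theta$ gives $Dv=2H^{-1}\sum_ic_ia_ia_i^\top$. Because $\sum_ja_ja_j^\top\preceq H$, we have $\sum_jP_{ij}^2\le P_{ii}\le1$. Hence
$$\|H^{1/2}Dv\,H^{-1/2}\|_F^2=4\sum_{i,j}c_ic_jP_{ij}^2\le4\sum_ic_i^2=4v^\top(H-L)v .\tag{4}$$

It remains to truncate $v$. The function
$$\Psi:=\sqrt{1+w^\top Lw}+\sum_i\sqrt{1+\log^2s_i}$$
has compact sublevel sets in $\mathcal P$, and $|H^{-1/2}\nabla\Psi|\le m+1$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$.

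Apply (3) to $u=\chi(\Psi/k)v$. Since $v^\top Hv=\theta^\top v\le\theta^\top L^{-1}\theta$, the derivative of the cutoff adds only $O(1/k)$ to the Frobenius norm, uniformly in $w$. Letting $k\to\infty$ proves the first claim.

If $\nabla^2V=L$, the denominator is at most $4\,\mathbb E\,v^\top Hv=4\,\mathbb E\,\theta^\top v$. This gives the second claim. ∎

## E Proof of the Lower Bounds in Theorem 1

The matrix $H$ has infinite expectation, because constraints can pass arbitrarily close to $W$. The next lemma shows that such constraints cost only a logarithm. The idea is to project $\theta$ successively onto the constraints, as in Kaczmarz's method, from the farthest to the nearest.

**Lemma 2.** *Let $(u_i,r_i)$ be a Poisson process on $S^{d-1}\times(0,\infty)$ with intensity $\nu(du)\,dr$. Let $k\ge1$ bound the total mass of $\nu$, and suppose that*
$$A:=\int uu^\top d\nu\preceq\epsilon I,\qquad\epsilon:=\frac1{16\sqrt{\log(16k)}}.$$
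*Then, for each unit vector $\theta$, with probability at least $11/16$,*
$$\theta^\top\Big(I+\sum_ir_i^{-2}u_iu_i^\top\Big)^{-1}\theta\ge\frac18 .$$

*Proof.* Let $\Pi_{a,b}$ be the product of the projections $I-u_iu_i^\top$ over $r_i\in(a,b]$, with larger $r_i$ applied first. Conditioning on the number of factors gives $\mathbb E\,\Pi_{a,b}=e^{-(b-a)A}\succeq(1-\epsilon(b-a))I$. As $\Pi_{a,b}$ is a contraction, every fixed $y$ with $|y|\le1$ satisfies
$$\mathbb E|\Pi_{a,b}y-y|^2\le2|y|^2-2y^\top\mathbb E[\Pi_{a,b}]\,y\le2\epsilon(b-a).\tag{5}$$

Put $v:=\Pi_{0,1}\theta$ and $r_0:=1/(16k)$. By the Mecke formula, the expected sum over the points of a Poisson process is computed by inserting an extra point and integrating over its position. Insert $(u,r)$ with $r\le1$. Then $v$ becomes $(I+Q)(I-uu^\top)y$, where $y:=\Pi_{r,1}\theta$ and $Q:=\Pi_{0,r}-I$ are independent. Since $u$ is orthogonal to $(I-uu^\top)y$,
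$$\langle u,v\rangle=\langle u,Qy\rangle-\langle u,Qu\rangle\langle u,y\rangle .$$
By (5), independence and $A\preceq\epsilon I$, the expected square of each term has $\nu$-integral at most $2\epsilon^2r$. Hence
$$\mathbb E\sum_{r_0<r_i\le1}\frac{\langle u_i,v\rangle^2}{r_i^2}\le\int_{r_0}^1\frac{8\epsilon^2r}{r^2}\,dr=\frac1{32}.$$
The points with $r_i>1$ are independent of $v$, and they contribute at most $\epsilon\le1/16$ in expectation.

Markov's inequality now bounds three bad events.

- The sum over $r_i>r_0$ exceeds 1 with probability at most $1/8$.
- Some $r_i\le r_0$ with probability at most $1/16$.
- $\langle\theta,v\rangle<1/2$ with probability at most $1/8$, because $1-\langle\theta,v\rangle$ is nonnegative with mean at most $\epsilon$.

Outside these events, the matrix $\tilde H:=I+\sum_ir_i^{-2}u_iu_i^\top$ satisfies $v^\top\tilde Hv\le2$. So $\theta^\top\tilde H^{-1}\theta\ge\langle\theta,v\rangle^2/(v^\top\tilde Hv)\ge1/8$. ∎

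Set $k:=\min\{d,40\kappa m\}$, take $\epsilon$ as in Lemma 2, and define
$$B':=I+(n+1)J,\qquad m':=80\kappa m/\epsilon,\qquad L:=\Lambda(B',m'\mu_p),\qquad\sigma:=\sigma_L .$$
We have $m'\le C_\kappa\ell m$ and $B'\preceq2(I+nJ)$. Lemma 1 therefore gives $\sigma\ge c_\kappa\sigma_{\ell m,n}$.

Call a source point *hard* if $\omega(x)\le\sigma(x)$, and *soft* otherwise. Let $\mathcal G$ be generated by the sample, the noise values $\zeta_i$ of the hard points, and the coordinate $t$ of the test input. The last item is needed because, under coupling, the test input itself is informative about $W$. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal G$.

**Proposition 2.** *For every $\theta\neq0$, $\ \Pr\big(|\langle W-W',\theta\rangle|\ge\sigma(\theta)/1200\big)\ge1/8$.*

*Proof.* Rescale $\theta$ so that $\sigma(\theta)=1$. Given $\mathcal G$, the law of $W$ has the form required by Theorem 2.

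- Each hard point gives a constraint $s_i(w)=\pm(\langle w,x_i\rangle-z_i-\zeta_i)>0$.
- The potential $V$ is a quadratic with Hessian $B'$, plus a convex term $V_i(w)=-\log\Phi\big(\pm(\langle w,x_i\rangle-z_i)/\omega(x_i)\big)$ for each soft point.

Here $\Phi$ is the standard normal distribution function, with density $\varphi$. Form $H$ and $v$ using the matrix $L$ above, and evaluate them at $W$. Then $v^\top Lv\le v^\top Hv=\theta^\top v\le1$.

**1. The numerator.** Condition on $W$. By (1), the law of $(x_i,s_i(W))$, restricted to the event that point $i$ is hard, is at most $2\kappa\mathbf 1_{\rm hard}(x)\,\mu_p(dx)\,ds$.

An independent Poisson variable with mean $20m$ is at least $m$ with probability at least $15/16$, by Chebyshev's inequality. We Poissonize the sample size in this way and then add independent points. On that event, the hard pairs are contained in a Poisson process of intensity $40\kappa m\mathbf 1_{\rm hard}\,\mu_p(dx)\,ds$. Extra points only increase $H$.

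Change variables to $u=L^{-1/2}x/\sigma(x)$ and $r=s/\sigma(x)$. The intensity becomes $\nu(du)\,dr$, where $\nu$ is the image of $40\kappa m\,\sigma\mathbf 1_{\rm hard}\,\mu_p$. On hard points $1/\sigma\le2/(\sigma+\omega)$, so the equation for $L$ gives $\int uu^\top d\nu\preceq\epsilon I$. The mass of $\nu$ is at most $d$ by taking the trace, and at most $40\kappa m$ since $\sigma(x)\le1$.

Lemma 2 now gives $\Pr(\theta^\top v\ge1/8)\ge1/2$. So with probability at least $1/3$, this event has conditional probability at least $1/4$ given $\mathcal G$. In that case $\mathbb E[\theta^\top v\mid\mathcal G]\ge1/32$.

**2. The denominator.** The probit Fisher information $\iota(a):=\varphi(a)^2/(\Phi(a)\Phi(-a))$ satisfies $\int\iota=2\int\varphi^2/\Phi\le3$. This follows from $\varphi(a)/\Phi(a)\le1+\max(-a,0)$. By (1), and since $1/\omega\le2/(\sigma+\omega)$ on soft points,
$$\mathbb E\big[\mathbf 1\{i\text{ soft}\}\nabla^2V_i(W)\mid W\big]\preceq3\kappa\int_{\rm soft}\frac{xx^\top}{\omega(x)}\,\mu_p(dx)\preceq\frac Lm .$$
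When point $i$ is soft, $v$ equals the vector $v^{(i)}$ computed without that point. Given $W$, the vector $v^{(i)}$ is independent of point $i$, and $v^{(i)\top}Lv^{(i)}\le1$.

Thus the soft points together contribute at most 1 to $\mathbb E\,v^\top\nabla^2V\,v$. The matrix $B'\preceq L$ contributes at most 1 more, and $4v^\top(H-L)v\le4$. So the denominator in Theorem 2 has mean at most 6. It exceeds 72 with probability at most $1/12$.

**3. Conclusion.** With probability at least $1/4$, Theorem 2 gives
$$\mathrm{Var}(\langle W,\theta\rangle\mid\mathcal G)\ge\frac1{32^2\cdot72}\ge\frac1{300^2}.$$
The conditional law of $\langle W,\theta\rangle$ is log-concave by Prékopa's theorem. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). On the event above, $|\langle W-W',\theta\rangle|<1/1200$ therefore has conditional probability at most $1/2$. ∎

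For a test pair $(x,z)$, let $\rho:=\Pr(z\le\langle W,x\rangle\mid\mathcal G,x,z)$. Every learner has risk at least $\mathbb E\,\rho(1-\rho)$. With $S=\langle W,x\rangle$ and $S'=\langle W',x\rangle$, this says
$$R^*_{m,n}\ge\frac12\int\mathbb E\Big|\int_S^{S'}\lambda_q(z\mid x)\,dz\Big|\,q(dx).$$
Both $S$ and $S'$ are standard normal. By Proposition 2, with probability at least $1/9$ they both lie in $[-3,3]$ and differ by at least $\sigma(x)/1200$. By (1),
$$R^*_{m,n}\ge\frac c\kappa\int\sigma\,d\mu_q\ge c_\kappa\Gamma(\ell m,n).$$
Finally, Lemma 1 gives $\sigma_{\ell m,n}\ge\sigma_{m,n}/\ell$. ∎

## F Proof of Theorem 3

Throughout this section $\omega=0$, so $\Lambda(a^2B,a\mu)=a^2\Lambda(B,\mu)$ for $a>0$.

Let $\mu$ be a finite measure with bounded, spanning support. Let $\Xi$ be a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $\mu(da)\,ds$. Its *zero cell* is
$$Z:=\{u:\ s+\langle a,u\rangle\text{ has the sign of }s\text{ for all }(a,s)\in\Xi\}.$$
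This set is convex and contains a neighbourhood of 0. Since $\Pr(u\in Z)=\exp(-\int|\langle a,u\rangle|\,d\mu)$, it has finite volume almost surely, and hence is bounded. Let $Y_\mu$ be a uniform point of $Z$.

Poisson limits of this kind are classical for nonregular models (Chernozhukov & Hong, 2004). Zero cells are studied for one-bit measurements by Baccelli & O'Reilly (2019).

**1. A convergence principle.** Fix the true parameter $w$, let $k_m\to\infty$, and let $\mathcal V_m$ be the set of $u$ for which $w+u/k_m$ is consistent with the labels. Assume (A1), and suppose that:

- the points $(a_i,s_i):=(\nabla_wG(w,\xi_i),\,k_mG(w,\xi_i))$ have total mean measure converging vaguely to $\mu(da)\,ds$;
- the diameters of $\mathcal V_m$ are tight.

Let $W'$ be drawn from a density that is continuous and positive at $w$, restricted to the consistent parameters. We claim that $k_m(W'-w)\to Y_\mu$ in distribution.

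The points are i.i.d., so their process converges in distribution to $\Xi$. By Skorokhod's theorem we may take this convergence to be almost sure. We have
$$k_mG(w+u/k_m,\xi_i)=s_i+\langle a_i,u\rangle+O(|u|^2/k_m),$$
and only points with $|s_i|\le K|u|$ can change label. So $\mathbf 1_{\mathcal V_m}(u)\to\mathbf 1_Z(u)$ for every $u$ off the hyperplanes of $\Xi$. By tightness, the indicators converge in $L^1$ in probability. The rescaled density is asymptotically constant on bounded sets, which proves the claim.

**2. The size of the zero cell.** With $\sigma:=\sigma_{\Lambda(0,\mu)}$, we show that for every $\theta$,
$$\frac{c\,\sigma(\theta)}{\sqrt{\log(ed)}}\le\mathbb E|\langle\theta,Y_\mu\rangle|\le C\sigma(\theta).\tag{6}$$
Replacing $\mu$ by the image of $|a|\,\mu(da)$ under $a\mapsto a/|a|$ changes neither the law of $Z$ nor $\Lambda(0,\mu)$. By scaling, we may therefore assume that $\mu$ is a probability measure on the sphere.

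For $m\ge4$, consider the 2-regular Gaussian class with $J=0$, $x\sim\mu$ and an independent $z\sim N(0,m)$. Put $k_m:=\sqrt{m/(2\pi)}$. For each $w$, the mean measure in Step 1 converges to $\mu(da)\,ds$. Tightness holds because finitely many linear constraints bound $Z$, and small perturbations of them still define a uniformly bounded set. Hence $k_m(W'-W)\to Y_\mu$ in distribution.

Moreover $mb_p/k_m\to2$, so $\Lambda_{m,n}/k_m^2\to4\Lambda(0,\mu)$ by scaling and part 1 of Lemma 1. The upper bound in (6) now follows from Proposition 1 and Fatou's lemma. The lower bound follows from Proposition 2 and the portmanteau theorem, since here $\mathcal G$ gives the same posterior as the sample.

**3. Smooth classes.** Condition on $(p,q)$ and $W=w$. By (A1) and (A2), $d_r(w',w'')\le K^2|w'-w''|$. The expansion in Step 1 and (A2) give $m\,d_r(w,w+u/m)\to\|u\|_r$. By the Lipschitz bound, this convergence is locally uniform in $u$. By (A3), $\|u\|_p\ge|u|/K$, so $p_w$ spans $\mathbb R^d$ and $\Lambda_w$ is well defined.

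We check tightness for $k_m=m$. For $\delta>0$, cover the shell $\{w'\in\Theta:\delta\le|w'-w|\le2\delta\}$ by at most $N_0=N_0(d,K)$ balls of radius $\delta/(2K^3)$ centered in the shell. For a center $w_j$, consider the set
$$\{\xi:f_{w_j}(\xi)\ne f_w(\xi),\ |G(w_j,\xi)|>\delta/(2K^2)\}.$$
By (A2) and (A3), it has source probability at least $\delta/(2K)$. By (A1), one source point in it rules out the whole ball. Summing over dyadic shells,
$$\Pr\Big(\sup_{u\in\mathcal V_m}|u|>r\Big)\le N_0\sum_{j\ge0}e^{-2^jr/(2K)}.$$
This gives tightness and uniform integrability, uniformly in $(p,q,w)$. By Step 1 and dominated convergence,
$$m\,\mathbb E\,d_q(W,W')\to\mathcal R:=\mathbb E_\pi\int\mathbb E|\langle a,Y_{p_W}\rangle|\,q_W(da),$$
where the inner expectation is over $Y_{p_W}$.

This limit holds when $W'$ is a uniform consistent parameter, which defines a learner. It also holds when $W'$ is drawn from the posterior given $(p,q)$ and the sample. In that case $R^*_{m,n}\ge\frac12\mathbb E\,d_q(W,W')$, as in Appendix E. Therefore
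$$\tfrac12\mathcal R\le\liminf_m mR^*_{m,n}\le\limsup_m mR^*_{m,n}\le\mathcal R .\tag{7}$$
Combining (6) and (7) proves the bounds. Their sharpness is shown in Appendix G. ∎

## G Computations in the Two Examples

**Example 1.** Each boundary measure equals the law of $x$. For $u=w-w'$,
$$d_q=|u_0|,\qquad d_{p^1}=\frac1k\sum_{i=1}^k\max(|u_i|,|u_0|),\qquad d_{p^2}=\frac{|u_0|}2+\frac1{2k}\sum_{i=1}^k|u_i| .$$
Assumptions (A1)–(A3) and the first five rows of the table follow directly. Substitution in (2) verifies that the two Lewis matrices are
$$\frac1d\,\mathrm{diag}\Big(1,\frac1k,\dots,\frac1k\Big)\qquad\text{and}\qquad\frac14\,\mathrm{diag}\Big(1,\frac1{k^2},\dots,\frac1{k^2}\Big).$$
So $\Gamma_\pi=\sqrt d$ for $p^1$, and $\Gamma_\pi=2$ for $p^2$.

For $p^2$, the zero cell is a box whose side in direction $e_0$ has a law that does not depend on $d$. So $\mathcal R$ in (7) is a positive absolute constant.

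For $p^1$, the lower bound of Theorem 3 applies, and it remains to show that $\mathcal R\le C\sqrt{k/\log k}$ for large $k$. The logarithm has the same origin as the $\sqrt{k\log k}$ rate of Woodroofe (1972).

After shrinking by the factor $2k$, the zero cell is
$$-\alpha_i<u_i+u_0<\beta_i,\qquad-\alpha_i'<u_i-u_0<\beta_i'\qquad(1\le i\le k),$$
with independent standard exponential $\alpha_i,\beta_i,\alpha_i',\beta_i'$. Let $X:=2u_0$ for a uniform point $u$ of this cell, so that $\mathcal R=k\,\mathbb E|X|$. Given the cell, $X$ has density proportional to
$$F(h):=\prod_{i=1}^k\frac{L_i(h)}{L_i(0)},\qquad L_i(h):=\big(\min(\beta_i,\beta_i'+h)+\min(\alpha_i,\alpha_i'-h)\big)_+ .$$
The function $F$ is log-concave with $F(0)=1$, so $F(h+h')\le F(h)F(h')$ for $h,h'\ge0$. With $Q:=L_1(h)/L_1(0)$, it follows that
$$\Pr(X>h)\le\mathbb E\min\{1,F(h)\}\le\big(\mathbb E\sqrt Q\big)^k .$$

The length $L_1(0)$ has density $4le^{-2l}$. The slope $L_1'(0)$ is independent of it and equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Concavity gives $Q\le(1+hL_1'(0)/L_1(0))_+$. Hence, for $0<h<1$,
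$$\mathbb EQ\le1+\int_0^h\Big(\frac hl-1\Big)l\,dl=1+\frac{h^2}2 .$$
Restricting to slope $-1$ and $h\le L_1(0)\le1$ gives
$$\mathbb E(1-\sqrt Q)^2\ge\int_h^1\frac{h^2}{4l^2}\,le^{-2l}\,dl\ge\frac{h^2\log(1/h)}{4e^2}.$$
Since $2\sqrt Q=1+Q-(1-\sqrt Q)^2$, we obtain $\mathbb E\sqrt Q\le\exp(-ch^2\log(1/h))$ for small $h$.

By symmetry, $\Pr(|X|>h)\le2\exp(-ch^2k\log k)$ for $h\le k^{-1/4}$ and large $k$. Also $|X|\le\alpha_1+\beta_1+\alpha_1'+\beta_1'$. So by Cauchy–Schwarz, the event $|X|>k^{-1/4}$ contributes at most $Ce^{-c\sqrt k}$ to $\mathbb E|X|$. Integrating the tail gives $\mathbb E|X|\le C/\sqrt{k\log k}$, as required.

**Example 2.** First let $J=0$, and let $\Sigma:=\mathbb E_p\,xx^\top$, which is diagonal. For $A=I+\tau\Sigma$, the function $\sigma_A$ takes a constant value $\varsigma(\tau)$ on the source support. So $A$ solves (2) exactly when $\tau\varsigma(\tau)=mb_p$, and the left side increases with $\tau$.

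Write $\tau=k^{2\alpha+1}$. For $1\le k\le d$,
$$\varsigma(\tau)^2\asymp\sum_{j\le d}\frac{j^{-2\alpha-1}}{1+(k/j)^{2\alpha+1}}\asymp k^{-2\alpha}.$$
Hence the solution has $k\asymp m^{1/(\alpha+1)}$. On the target support,
$$\sigma_A(x)^2\asymp\sum_{j\le d}\frac{j^{-2\beta-1}}{1+(k/j)^{2\alpha+1}}\asymp k^{-\min\{2\beta,\,2\alpha+1\}}.$$
This gives $\Gamma(m,n)\asymp m^{-\gamma}$. The case $J=I$ follows from the scaling identity
$$\Lambda\big((1+n)I,\;m\mu_p\big)=(1+n)\,\Lambda\big(I,\;m\mu_p/\sqrt{1+n}\big).$$

## H Proof of Theorem 4

Write $\Lambda=\Lambda_{m,n}$ and $\sigma=\sigma_{m,n}$, so that $\sigma\le1$ on the sphere. The independent matrices
$$X_i:=\frac mN\,\mathbf 1\{|z_i|\le1\}\,\frac{\Lambda^{-1/2}x_ix_i^\top\Lambda^{-1/2}}{\sigma(x_i)+\omega(x_i)}$$
satisfy $0\preceq X_i\preceq(m/N)I$ and $\sum_i\mathbb EX_i\preceq I$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric matrices of norm at most $R$, whose variances sum to a matrix of norm at most $V$, it bounds the probability that their sum has norm above $a$ by $2d\exp\big(-\frac{a^2/2}{V+Ra/3}\big)$. Here we may take $R=V=m/N$ and $a=\frac12$.

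So, with probability at least $1-2de^{-N/(10m)}$, the empirical version $\hat T$ of (2) satisfies $\frac12\Lambda\preceq\hat T(\Lambda)\preceq\frac32\Lambda$. Lemma 1 then gives $\sigma/2\le\sigma_{\hat\Lambda}\le2\sigma$.

The variables $\mathbf 1\{|z_j'|\le1\}\sigma(x_j')$ are i.i.d. in $[0,1]$ with mean $\Gamma$. By the multiplicative Chernoff bound, their average lies in $[\Gamma/2,2\Gamma]$ with probability at least $1-2e^{-n\Gamma/8}$. Combining the two events proves the theorem. ∎
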